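# Strongly-convex-PŁ minimax optimization: the two condition numbers multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth strongly convex minimization takes about $\sqrt{\kappa}$ gradient evaluations, while minimization under the Polyak-Łojasiewicz (PŁ) condition takes about $\kappa$. We study minimax problems that combine the two: the objective is strongly convex in $x$ with condition number $\kappa_1$, and PŁ in $y$ with condition number $\kappa_2$ (**SC-PŁ**). The lower bound inherited from subclasses is $\Omega(\kappa_2+\sqrt{\kappa_1\kappa_2})$, which leaves open whether the strongly convex player adds any cost when $\kappa_1\le\kappa_2$. We prove that every deterministic first-order method needs $\tilde\Omega(\kappa_2\min\{\sqrt{\kappa_1},\kappa_2^{1/3}\})$ evaluations. A proximal method uses $\tilde{\mathcal O}(\sqrt{\kappa_1}\,\kappa_2)$, so the complexity is $\tilde\Theta(\sqrt{\kappa_1}\,\kappa_2)$ whenever $\kappa_2\ge\kappa_1^{3/2}$. For equal condition numbers the lower bound is $\tilde\Omega(\kappa^{4/3})$, polynomially larger than the complexity of strongly-convex-strongly-concave problems.

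## 1 Introduction

A smooth minimax problem has the form
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x;y).$$
Linear convergence is available when $f$ is strongly-convex-strongly-concave (SC-SC), and it survives when strong convexity is relaxed to the PŁ condition (Yang et al., 2020). The smallest such relaxation changes the assumption on one player only. An example is $h(x;By)$, where $h$ is SC-SC and $B$ has a nontrivial kernel.

Cho & Yun (2023) asked why the known rates under PŁ conditions are worse than SC-SC rates. For gradient descent-ascent (GDA), they traced the difference to the step size ratio: at large ratios, an SC-SC quadratic is already as hard as the whole primal-PŁ-PŁ class. This explains the behavior of GDA. It leaves open whether the function class matters to the best algorithm.

There is a reason to think that relaxing one player might cost little. The usual way to multiply two complexities is to hide each new $x$-direction behind a long chain of $y$-coordinates (Li et al., 2021; Zhang et al., 2021; Pan & Li, 2026). Convexity interferes with this. If $\nabla_1 f(x;y)$ vanishes in all hidden directions, then moving in those directions cannot lower $f(\cdot\,;y)$. Whatever the maximizer gains behind the chain is therefore permanent, and the delay cannot simply be repeated. We are led to the following question.

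<p align="center"><i>When one player is strongly convex and the other is PŁ,<br>must the costs of the two players multiply?</i></p>

### 1.1 Summary of our contributions

- We prove a lower bound of $\tilde\Omega(\kappa_2\min\{\sqrt{\kappa_1},\kappa_2^{1/3}\})$ for all deterministic first-order methods on SC-PŁ problems (Theorem 1). Smoothness, strong convexity and the PŁ inequality hold globally on the hard function.
- We record an upper bound of $\tilde{\mathcal O}(\sqrt{\kappa_1}\,\kappa_2)$, obtained from a standard proximal reduction (Theorem 2). The bounds match up to logarithmic factors when $\kappa_2\ge\kappa_1^{3/2}$ (Corollary 1).
- The same results hold with the players exchanged, and they yield bounds for convex-PŁ problems.

We do not determine the complexity when $\kappa_2<\kappa_1^{3/2}$.

## 2 Problem setup

### 2.1 Notation

Norms without a subscript are Euclidean. The partial gradients in $x$ and $y$ are $\nabla_1$ and $\nabla_2$. We write $[M]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. The relation $\lesssim$ hides an absolute constant. A tilde on $\mathcal O,\Omega,\Theta$ hides powers of logarithms of the condition numbers and the accuracy.

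### 2.2 Algorithms

A **deterministic first-order algorithm** queries points $(x;y)$ and receives $f(x;y)$ and $\nabla f(x;y)$. Each query, and the output $(\hat x;\hat y)$, may be any function of the earlier replies and the problem parameters. We impose no linear-span condition.

### 2.3 Assumptions and definitions

Let
$$\Phi(x)=\max_y f(x;y),\qquad \Psi(y)=\min_x f(x;y),\qquad \Phi^*=\min_x\Phi(x).$$

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 ($x$-side strong convexity).** $f(\cdot\,;y)$ is $\mu_1$-strongly convex for every $y$.

**Assumption 3 ($y$-side PŁ).** The maximum defining $\Phi$ is attained, and
$$\|\nabla_2f(x;y)\|^2\ge2\mu_2\big(\Phi(x)-f(x;y)\big)\quad\text{for all }(x;y).$$

We call $f$ **SC-PŁ** if it satisfies all three assumptions, and set $\kappa_i=L/\mu_i\ge1$. The duality gap is $\operatorname{Gap}(x;y)=\Phi(x)-\Psi(y)$. It dominates $\Phi(x)-\Phi^*$.

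## 3 Main results

### 3.1 Main theorems: lower and upper bounds

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta>0$ and $\kappa_1,\kappa_2\ge C$, and put $r=\min\{\sqrt{\kappa_1},\kappa_2^{1/3}\}$. In sufficiently large dimensions, for every deterministic first-order algorithm making at most*
$$\frac{c\,r\,\kappa_2}{(\log r)^C}$$
*queries, there is an SC-PŁ function with these parameters such that*
$$\operatorname{Gap}(0;0)\le\Delta\qquad\text{and}\qquad\Phi(\hat x)-\Phi^*>\Delta/200.$$

**Theorem 2 (Upper bound).** *For $\varepsilon\in(0,1/2]$, a deterministic first-order algorithm achieves $\operatorname{Gap}(\hat x;\hat y)\le\varepsilon\operatorname{Gap}(0;0)$ on every SC-PŁ function using*
$$\mathcal O\!\left(\sqrt{\kappa_1}\,\kappa_2\log(2\kappa_1)\log\frac{\kappa_1\kappa_2}{\varepsilon}\right)$$
*queries.*

Appendix A constructs the hard function, Appendices B and C verify the assumptions, and Appendix D proves both theorems.

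### 3.2 Consequences

**Corollary 1.** *Suppose $\kappa_1\ge C$, $\kappa_2\ge\kappa_1^{3/2}$ and $\varepsilon\le1/200$. The deterministic complexity of reducing the duality gap by a factor $\varepsilon$ on SC-PŁ problems is $\tilde\Theta(\sqrt{\kappa_1}\,\kappa_2)$.*

**Remark on PŁ-strongly-concave problems.** Negating $f$ and exchanging the players preserves the duality gap. Hence problems that are PŁ in $x$ and strongly concave in $y$ have complexity $\tilde\Theta(\kappa_1\sqrt{\kappa_2})$ when $\kappa_1\ge\kappa_2^{3/2}$ and $\kappa_2\ge C$.

**Remark on convex-PŁ problems.** Suppose $f$ is only convex in $x$, and $\Phi$ has a minimizer of norm at most $D$. Apply Theorem 1 with $\Delta=200\varepsilon$ and $\mu_1=2\Delta/D^2$; strong convexity of $\Phi$ gives $\|x^*\|\le D$. When $LD^2/\varepsilon$ and $\kappa_2$ exceed an absolute constant, primal error $\varepsilon$ therefore requires
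$$\tilde\Omega\big(\kappa_2\min\{\sqrt{LD^2/\varepsilon},\ \kappa_2^{1/3}\}\big)$$
queries. Adding $\varepsilon\|x\|^2/(2D^2)$ to $f$ and applying Theorem 2 gives the upper bound $\tilde{\mathcal O}(\kappa_2\sqrt{LD^2/\varepsilon})$.

## 4 Comparison with related works

### 4.1 Comparison with lower bounds for subclasses

SC-SC problems have complexity $\tilde\Theta(\sqrt{\kappa_1\kappa_2})$ (Zhang et al., 2022; Lin et al., 2020b; Kovalev & Gasnikov, 2022). PŁ maximization has complexity $\tilde\Theta(\kappa_2)$ (Karimi et al., 2016; Yue et al., 2023). To our knowledge, their sum was the best available lower bound for SC-PŁ problems. The table omits logarithmic factors.

| Regime | Earlier lower bound | Theorem 1 | Theorem 2 |
|---|---|---|---|
| $\kappa_2\ge\kappa_1^{3/2}$ | $\kappa_2$ | $\sqrt{\kappa_1}\,\kappa_2$ | $\sqrt{\kappa_1}\,\kappa_2$ |
| $\kappa_1=\kappa_2=\kappa$ | $\kappa$ | $\kappa^{4/3}$ | $\kappa^{3/2}$ |

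### 4.2 Comparison with nonconvex-PŁ and two-sided PŁ settings

Pan & Li (2026) prove a tight deterministic lower bound for nonconvex-PŁ problems by inserting dual PŁ chains into the nonconvex chain of Carmon et al. (2020). They note that their construction does not cover a PŁ condition in $x$. Our function satisfies the stronger requirement of strong convexity in $x$.

For two-sided PŁ problems, Chen et al. (2022) obtain $\tilde{\mathcal O}(\kappa_1\kappa_2)$, and Rankawat et al. (2026) give bounds that improve under weak coupling. Theorem 1 also applies to this larger class and rules out a general $\tilde{\mathcal O}(\kappa_1+\kappa_2)$ rate.

### 4.3 Comparison with algorithm-specific bounds

Cho & Yun (2023, Theorem 3) show that simultaneous GDA needs $\Omega(\kappa_1\kappa_2\log(1/\varepsilon))$ iterations on SC-SC problems at every fixed step size ratio. Ha (2026) proves tight bounds for two-time-scale stochastic GDA on nonconvex-PŁ problems. Theorem 1 separates SC-PŁ from SC-SC for all deterministic first-order methods.

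### 4.4 Techniques taken from earlier work

We use resisting oracles and zero-chains (Nemirovsky & Yudin, 1983; Carmon et al., 2020). Our primal function is modeled on a smoothed maximum of coordinates with decreasing offsets (Guzmán & Nemirovski, 2015), and it includes the tridiagonal quadratic of Nesterov (2004). Theorem 2 follows the proximal reductions of Lin et al. (2020b) and Chen et al. (2022). The new part is the construction that makes a long zero-chain compatible with both convexity in $x$ and the PŁ inequality in $y$.

## 5 Conclusion

When $\kappa_2\ge\kappa_1^{3/2}$, the complexity of SC-PŁ minimax optimization is, up to logarithms, the product of the complexities of the two players' separate problems. For $\kappa_1=\kappa_2$, the optimal exponent lies between $4/3$ and $3/2$. Closing that gap remains open, as do a lower bound for randomized algorithms and a multiplicative $\log(1/\varepsilon)$ in Theorem 1.

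## Appendix A. The hard function

### A.1 Warm-up: proof sketch

We arrange the variables on $M$ *sites*, and each query uncovers at most one site. The target condition numbers are $\kappa_1\approx\ell^2$ and $\kappa_2\approx M/\ell$.

We start from a convex function that charges $\ell^2(R_s-x_s)_+^2/2$ at site $s$, where $R_s=1-s/M-\nu_s$. An auxiliary variable $\nu$ can lower the targets $R_s$ at a quadratic cost and is minimized out. Each charge is written as a maximum over a dual variable $b_s$. We then suppress the gradient at sites near which all variables vanish. This produces a zero-chain but destroys the required PŁ inequality.

Additional dual variables, called *keys*, restore that inequality. A key is pushed when the preceding key or dual variable is large, or when $x$ descends toward zero nearby. The total gain from keys is capped. Reaching the cap requires many unfinished sites, and their $b$-gradients then suffice.

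A descent of $x$ can be gradual. Detecting it requires nonconvex terms that the uniform strong convexity cannot absorb. We therefore let the dual variables create extra curvature in $x$ at the sites ahead of them. The dual mass that makes the maximizer's suboptimality large then also supplies the curvature needed for a sufficiently strong push.

### A.2 Parameters and scalar functions

We fix large absolute constants $K,A,\Gamma$, in that order, and then a small absolute constant $c_0$. Let $\ell$ be a sufficiently large power of two, and let $M\ge\ell^4$ be a multiple of $\ell$. Set
$$\eta=\ell^{-2},\qquad q=4\log_2\ell,\qquad \tau=c_0q^{-4},\qquad\gamma=1/(6K).$$
Let $\mathcal J$ be the set of pairs $j=(F,u)$ of integer powers of two with $\ell^{-3}\le F\le1$ and $1\le u\le\ell$. Then $|\mathcal J|\le q^2$, so $q^2\tau|\mathcal J|\le c_0$. The relation $\lessapprox$ hides a factor $q^C$, with $C$ absolute.

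Let $\vartheta(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\operatorname{cl}$ be the odd function with
$$\operatorname{cl}'(t)=\min\{1,(3-|t|)_+/2\}.$$
It is the identity on $[-1,1]$, is concave on $[0,\infty)$, and equals $2$ on $[3,\infty)$. Define
$$\alpha(t)=\vartheta(2-2t),\quad \iota(t)=\vartheta(t)^q,\quad \omega(t)=\operatorname{cl}(t_+)^2,\quad
g(t)=\begin{cases}3+t,&t\ge0,\\3+\operatorname{cl}(t),&t<0.\end{cases}$$
Thus $g(t)\ge\max\{1,3+t\}$. Separating the cases $\vartheta\ge1/2$ and $\vartheta<1/2$ gives
$$|\iota'|+|\iota''|+(\iota')^2/\iota\lesssim q^2(\iota+\ell^{-4}),\tag{1}$$
with the convention $0/0=0$.

Finally, define $p$ and $h_F$ by $p(-\gamma)=h_F(0)=0$ and
$$p'(t)=K\min\{(1+t/\gamma)_+,(1-t)_+\},\qquad h_F'(t)=\min\{t_+/F,\,1,\,(4-t)_+\}.$$
We have $0\le p\le K$, with $p\le1/4$ on $(-\infty,\gamma]$ and $p''=-K$ on $(0,1)$. Also $0\le h_F\le4$, with $h_F''=1/F$ on $(0,F)$.

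### A.3 Definition

The variables are $x\in\mathbb R^M$ and $y=(b,k)$, where $b\in\mathbb R^M$ and $k=(k_s^j)_{s\in[M],j\in\mathcal J}$. Write $k_s=(k_s^j)_j$. The boundary values are $x_0=0$, $k_0=0$, $b_0=\ell^2$, and $b_s=0$ for $s<0$.

For $\nu\in\mathbb R^M$, put
$$\|\nu\|_*^2=M\nu_1^2+M^2\sum_{s=2}^M(\nu_s-\nu_{s-1})^2,\qquad R_s=1-\frac sM-\nu_s,\qquad \varphi_s=R_s-x_s.$$
The Cauchy–Schwarz inequality gives
$$\|\nu\|^2\le M\|\nu\|_\infty^2\le2\|\nu\|_*^2.\tag{2}$$

**Site terms.** Define the signal $\sigma_s\ge0$ by
$$\sigma_s^2=\sum_{i\in\{s-1,s\}}\big(x_i^2+(b_i)_+^2+\|(k_i)_+\|^2\big)+\frac1M\sum_{i>s}(b_i)_+^2.$$
Site $s$ is **open** if $\varphi_s\le\sigma_s$ and **closed** otherwise. Set $\bar\varphi_s=\varphi_s$ at open sites. At closed sites, set $\bar\varphi_s=\sigma_s\operatorname{cl}(\varphi_s/\sigma_s)$, interpreted as $0$ if $\sigma_s=0$. Let
$$S_s=\frac{1-\eta}2(b_s+\bar\varphi_s)_+^2-\frac{b_s^2}2.$$
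The quantity $\bar\varphi_s$ is nondecreasing in both $\varphi_s$ and $\sigma_s$. Moreover,
$$\bar\varphi_s\le\varphi_s,\qquad (b_s+\bar\varphi_s)_+\le3\sigma_s.\tag{3}$$

**Key terms.** Fix $j=(F,u)$. Suppressing the dependence on $j$, put
$$\rho=\sqrt\tau\,\ell F,\quad E=\tau\ell^3uF^2,\quad \xi_s=\frac{x_s}F,\quad \hat b_s=\frac{\eta b_s}F,\quad t_s=\frac{k_s^j}\rho,$$
and
$$B_s=B_s^{(u)}=\frac uM\sum_{s-M/u\le i<s}g(b_i)\ \ge1.$$
The two pushes on key $s$ are
$$z_s=\frac16\Big(\operatorname{cl}(\xi_{s-1}-\xi_s)+\frac u\ell\vartheta(\xi_s)\Big),\qquad
z_s'=\frac14\Big(\vartheta(2\hat b_{s-1})+\alpha(\xi_{s-1})\vartheta(2t_{s-1})\Big).$$
They satisfy $|z_s|\le1/2$ and $0\le z_s'\le1/2$. Define
$$w_s=\omega(t_s+z_s)+\omega(t_s+z_s'),\qquad
a_s=\alpha(\xi_s)^2\alpha(\hat b_s)^2\,\iota\Big(\frac{R_s}{4F}-1\Big)\,\iota\Big(\frac{4B_s}{u^2F}-1\Big).$$
The gain and the penalty for this family of keys are
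$$T_j=\rho^2\sum_sa_sw_s,\qquad W_j=E\operatorname{cl}(T_j/E),\qquad P_j=\frac{\|k^j\|^2}2+\rho^2\sum_s\omega(t_s)p(\xi_s).$$
The factor $a_s$ vanishes outside
$$\mathcal A_j=\{s:\ \xi_s\le1,\ \hat b_s\le1,\ R_s\ge4F,\ B_s\ge u^2F/4\}.$$

**Curvature terms.** Let
$$X=A\|x\|^2+\ell^2\sum_s\Big((x_{s-1}-x_s)^2+\operatorname{dist}(x_s,[0,3])^2\Big)-\sum_j\rho^2\sum_s\operatorname{cl}(\xi_{s-1}-\xi_s)^2p(\xi_s),$$
$$U=K\tau\sum_j\sum_s\left[u^2F\operatorname{cl}\Big(\frac{B_s}{u^2F}\Big)+\ell^2F\operatorname{cl}\Big(\frac{g(b_{s-1})}{\ell^2F}\Big)\right]h_F(x_s).$$
We require $8K\tau|\mathcal J|\le1$. Then both $X$ and $U$ are nonnegative.

**The objective** is $f(x;y)=\min_\nu G(x,\nu;y)$, where
$$G=X+\frac\Gamma2\|\nu\|_*^2+U+\sum_sS_s+\sum_j(W_j-P_j).$$

## Appendix B. Convexity, smoothness and the chain property

Write $d$ and $d^2$ for first and second derivatives along a fixed direction $(dx,d\nu,db,dk)$. The terms of $G$ are piecewise smooth with locally Lipschitz gradients, so it suffices to bound second derivatives almost everywhere.

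**Lemma 1.** *For $j\in\mathcal J$, define*
$$\beta_s=\omega(t_s)+\operatorname{cl}(\xi_{s-1}-\xi_s)^2+\frac{u^2}{\ell^2}\operatorname{cl}\Big(\frac{B_s}{u^2F}\Big)+\operatorname{cl}\Big(\frac{g(b_{s-1})}{\ell^2F}\Big)\le12$$
*and $Q_j=\rho^2\sum_s\mathbf 1\{\xi_s\le1\}\beta_s(d\xi_s)^2$. Then, with a constant independent of $K,A,\Gamma$,*
$$|d^2W_j|\lesssim Q_j+\rho^2\sum_s(d\xi_{s-1}-d\xi_s)^2+q^2\tau\big(\|d\nu\|_*^2+\|db\|^2\big)+\|dk^j\|^2.$$

*Proof.* If $T_j>3E$, then $W_j$ is locally constant. Assume $T_j\le3E$, and put $Y_s=a_sw_s$. The chain rule and the Cauchy–Schwarz inequality give
$$|d^2W_j|\lesssim\rho^2\sum_{s\in\mathcal A_j}\big(|d^2Y_s|+(dY_s)^2/Y_s\big).$$
Write $Y_s=\iota(v_s)\iota(v_s')Y_s^0$, where
$$v_s=\frac{R_s}{4F}-1,\qquad v_s'=\frac{4B_s}{u^2F}-1,\qquad Y_s^0=\alpha(\xi_s)^2\alpha(\hat b_s)^2w_s.$$
By (1), each summand above is at most a constant times
$$|d^2Y_s^0|+\frac{(dY_s^0)^2}{Y_s^0}+q^2(Y_s+\ell^{-4})\big((dv_s)^2+(dv_s')^2+|d^2v_s'|\big).\tag{4}$$

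Since $|\omega'|\le2\sqrt\omega$, the first two terms of (4) are at most a constant times
$$w_s\big((d\xi_s)^2+(d\hat b_s)^2\big)+(dt_s)^2+(dz_s)^2+(dz_s')^2+\sqrt{w_s}\big(|d^2z_s|+|d^2z_s'|\big).$$
Put $o_s=\mathbf 1\{\xi_s\le1\}\omega(t_s)$. On $\mathcal A_j$,
$$w_s\lesssim\omega(t_s)+z_s^2+(z_s')^2\lesssim\beta_s+o_{s-1},\qquad u^2/\ell^2\le4\beta_s.$$
Differentiating $z_s,z_s'$ and using Young's inequality, we therefore bound those two terms by a constant times
$$(\beta_s+o_{s-1})\big((d\xi_s)^2+(d\xi_{s-1})^2\big)+(d\xi_{s-1}-d\xi_s)^2+\sum_{i\in\{s-1,s\}}\big((dt_i)^2+(d\hat b_i)^2\big).$$
Each of $(d\xi_s)^2$ and $(d\xi_{s-1})^2$ is at most twice the other plus $2(d\xi_{s-1}-d\xi_s)^2$. After multiplication by $\rho^2$ and summation, these terms obey the claimed bound.

For the $v_s$ terms, use $\rho^2\sum_sY_s\le3E$ and $E/F^2\le\tau\ell^4\le\tau M$. By (2), their total is
$$\lesssim q^2\big(E/F^2+\tau M\big)\|d\nu\|_\infty^2\lesssim q^2\tau\|d\nu\|_*^2.$$

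If $u^2F\le1$, then $\iota(v_s')\equiv1$ and the $v_s'$ terms are absent. Otherwise,
$$(dv_s')^2+|d^2v_s'|\lesssim\frac1{u^2F}\cdot\frac uM\sum_{s-M/u\le i<s}(db_i)^2.$$
Their total is then $\lesssim q^2\big(E/(MuF)+\rho^2\ell^{-4}\big)\|db\|^2\lesssim q^2\tau\|db\|^2$. ∎

**Lemma 2.** *The function $f(\cdot\,;y)$ is $1$-strongly convex, and $(x,y)\mapsto f(x/\ell;y)$ is $\mathcal O(1)$-smooth. The minimizing $\nu$ is unique, and $\nabla f=\nabla_{x,y}G$ at that $\nu$.*

*Proof.* Where $\sigma_s>0$, the first derivatives of $\bar\varphi_s$ in $(\varphi_s,\sigma_s)$ are $\mathcal O(1)$, and its second derivatives are $\mathcal O(1/\sigma_s)$. The same bounds hold for $\sigma_s$ as a function of the weighted coordinates that define it. By (3), $(b_s+\bar\varphi_s)_+^2$ consequently has bounded second derivatives in these variables. Its value and gradient vanish as $\sigma_s\to0$, so its gradient is Lipschitz across that set as well. Each coordinate has total squared weight at most $3$ over all signals. Thus
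$$\Big|d^2\sum_sS_s\Big|\lesssim\|dx\|^2+\|d\nu\|_*^2+\|dy\|^2.\tag{5}$$

Now take $dy=0$, and put
$$H=\ell^2\sum_s\Big((dx_{s-1}-dx_s)^2+\mathbf 1\{x_s\notin[0,3]\}(dx_s)^2\Big).$$
Consider the terms indexed by $j$ in $X$ and $U$, together with $-P_j$. On $0<\xi_s<1$, the identities $p''=-K$ and $h_F''=1/F$ contribute exactly $K\rho^2\beta_s(d\xi_s)^2$. By Young's inequality, differentiating $\operatorname{cl}(\xi_{s-1}-\xi_s)^2$ costs at most half of this, plus $C_K\rho^2(d\xi_{s-1}-d\xi_s)^2$. Here $C_K$ depends only on $K$.

On $F<x_s<3$, we have $p'=p''=h_F''=0$. Outside $[0,3]$, all remaining terms are bounded by $C_K\tau\ell^2(dx_s)^2$. The second derivative of these three terms is therefore at least
$$\tfrac K2Q_j-C_K\tau H.$$
Choose $K$ large enough to absorb the $Q_j$ term in Lemma 1. With (5), and enlarging $C_K$,
$$d^2G\ge(2A-C)\|dx\|^2+(\Gamma-C-Cc_0)\|d\nu\|_*^2+(2-C_Kc_0)H.$$
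Our choice of constants makes this at least $\|dx\|^2+\|d\nu\|_*^2$. Partial minimization over $\nu$ preserves $1$-strong convexity in $x$.

For a general direction, Lemma 1, (5) and direct differentiation of $X,U,P_j$ give
$$|d^2G|\lesssim\ell^2\|dx\|^2+\|d\nu\|_*^2+\|dy\|^2.$$
For $U$, we use that window averaging has operator norm at most one. We also use that $g\ge1$, so $\operatorname{cl}''$ contributes only when the denominator in its argument is at least $1/3$. Strong convexity in $\nu$ now makes the minimizer Lipschitz in these norms, and the envelope theorem gives the remaining claims. ∎

**Lemma 3 (Chain property).** *Let $t\ge0$. If $x_s,b_s,k_s$ vanish for all $s>t$, then $\nabla f$ vanishes in every coordinate at sites $s>t+1$.*

*Proof.* At such a site, $\sigma_s=0$, so $\nabla S_s=0$ by (3). Also $t_s=z_s=z_s'=0$, so the key terms at that site have zero gradient. Earlier site and key terms involve site $s$ only through $(b_s)_+^2$, whose derivative vanishes.

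The derivative of $U$ in $b_s$ involves only the values $h_F(x_i)$ with $i>s$, which are zero. Its derivative in $x_s$ contains $h_F'(0)=0$. Finally, $X$ couples only neighboring sites, and its derivative in $x_s$ vanishes when $x_s$ and its neighbors are zero. ∎

## Appendix C. The PŁ inequality

### C.1 An upper envelope

Define
$$S^0(b,\varphi)=\frac{1-\eta}2(b+\varphi)_+^2-\frac{b^2}2,\qquad \Lambda(\varphi,\theta)=\max_b\{S^0(b,\varphi)+\theta b\}.$$
The function $S^0$ is $\eta$-strongly concave in $b$, and $\Lambda$ is nondecreasing in $\varphi$. Using $(b+\varphi)_+^2\le(b+\varphi_+)^2$ and maximizing the resulting quadratic gives
$$\Lambda(\varphi,\theta)\le\ell^2(\varphi_++\theta)^2\qquad(\theta\ge0).\tag{6}$$

For fixed $x$, the function $U$ is concave and nondecreasing in the vector $(g(b_s))_s$. Let $\theta_s$ be its partial derivative with respect to $g(b_s)$. Then $0\le\theta_s\le8K\tau|\mathcal J|\le1$.

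**Lemma 4.** *Fix $x,b$ and the corresponding $\theta$. For every $\nu'$, with $\varphi_s'=1-s/M-\nu_s'-x_s$,*
$$\sup_{y'}f(x;y')\le X(x)+U(x,b)+\frac\Gamma2\|\nu'\|_*^2+\sum_s\big(\Lambda(\varphi_s',\theta_s)-\theta_sb_s\big).$$

*Proof.* We bound $G(x,\nu';y')$ for arbitrary $y'=(b',k')$. Use $W_j\le T_j$, $P_j\ge0$, and
$$U(x,b')\le U(x,b)+\sum_s\theta_s\big(g(b_s')-3-b_s\big).$$
Put $\psi(v)=S^0(v,\varphi_s')+\theta_sv$. By (3), and because $S^0$ is nondecreasing for $b\le0$, at the point $(x,\nu';y')$ we have
$$S_s+\theta_s(g(b_s')-3)\le\psi((b_s')_+).$$
It remains to show that site $s$ contributes at most $\max\psi-\psi((b_s')_+)$ to $\sum_jT_j$.

If $s$ belongs to no $\mathcal A_j$, its contribution is zero. Otherwise, let $F$ be the largest scale among the sets that contain it. The contribution is at most $8\tau|\mathcal J|\ell^2F^2\le\ell^2F^2/2$. Since $\varphi_s'\ge3F$ and $\eta b_s'\le F$, we have $\psi'((b_s')_+)\ge F$. As $\psi''=-\eta$ on $[0,\infty)$, the available difference is at least $\ell^2F^2/2$. ∎

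In the rest of this appendix, $\Phi$ denotes this finite supremum. Its attainment is shown in Proposition 1.

### C.2 Quantities controlled by the gradient

Fix $(x;y)$, let $\nu$ be the minimizer of $G$, and write $\zeta=\|\nabla_2f(x;y)\|$. Put
$$D_s=(1-\eta)(b_s+\bar\varphi_s)_+-b_s,\qquad \pi_s=-\partial_{\nu_s}\Big(S_s+\sum_jW_j\Big)\ge0.$$
Stationarity in $\nu$ says that $\Gamma\langle\nu,\delta\rangle_*=\sum_s\pi_s\delta_s$ for every $\delta$. Equivalently,
$$\Gamma M\nu_1=\sum_s\pi_s,\qquad \Gamma M^2(\nu_s-\nu_{s-1})=\sum_{i\ge s}\pi_i\quad(s\ge2).\tag{7}$$
Thus $\nu$ is nonnegative and nondecreasing. In particular, $R_s\le1$, and $R_s$ decreases by at least $1/M$ from each site to the next.

**Lemma 5.** *Let $\bar T_j=\rho^2\sum_{s\in\mathcal A_j}w_s$.*

1. *At a closed site, $\partial_{b_s}f\gtrsim\sigma_s+|b_s|+\theta_s$.*
2. *If $\varphi_s\ge2\eta(b_s)_+$, then $\partial_{b_s}f\gtrsim\min\{\sigma_s,\varphi_s\}$.*
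3. *$T_j\le\bar T_j\lesssim\ell^2\zeta^2$.*
4. *$\|k\|^2\lessapprox\ell^2\zeta^2$, $\ \|D+\theta\|^2\lessapprox\ell\zeta^2$, and $\ \sum_{j,s}|\partial_{\nu_s}W_j|\lessapprox\ell\sqrt M\,\zeta$.*

*Proof.* Increasing $b_s$ cannot decrease any signal, any $B_i$ or any $z_i'$. The only negative contribution to $\partial_{b_s}W_j$ comes from $\alpha(\hat b_s)^2$. It has size $\mathcal O(\tau F)$ and occurs only when $\eta b_s\ge F/2$. For small $c_0$, it follows that
$$\partial_{b_s}f\ge D_s+\theta_sg'(b_s)-\tfrac1{10}\eta(b_s)_+.\tag{8}$$

At a closed site, $\bar\varphi_s\ge\sigma_s\ge(b_s)_+$, so the right side of (8) is at least
$$\tfrac12\max\{\sigma_s,|b_s|\}+\theta_sg'(b_s).$$
Either $g'(b_s)=1$ or $|b_s|\ge1\ge\theta_s$. This proves part 1. At an open site, $D_s\ge(1-\eta)\varphi_s-\eta b_s$. Together with (8) and part 1, this proves part 2.

For $s\in\mathcal A_j$, part 2 gives $\partial_{b_s}f\gtrsim\min\{\sigma_s,F\}$. Also,
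$$|z_s|\lesssim|\xi_s|+|\xi_{s-1}|,\qquad z_s'\lesssim(\hat b_{s-1})_++(t_{s-1})_+,\qquad w_s\le8.$$
Hence $\rho^2w_s\lesssim\ell^2\min\{\sigma_s,F\}^2$. Summing proves part 3.

For part 4, we bound the contributions to the gradient separately. Signals affect $S_s$ only at closed sites, where $|\partial S_s/\partial\sigma_s|\lesssim\sigma_s$. The map $y\mapsto\sigma$ is $\mathcal O(1)$-Lipschitz. By part 1, the contribution through signals therefore has norm $\mathcal O(\zeta)$.

Next, $\|\nabla_kW_j\|\lesssim\sqrt{\bar T_j}$, while $|\partial P_j/\partial k_s^j|\ge|k_s^j|$. Part 3 now gives the bound on $k$.

The derivative of $W_j$ through the variables $\hat b_s$ has norm $\mathcal O(\sqrt{\bar T_j}/\ell)=\mathcal O(\zeta)$. For the arguments $v_s,v_s'$ of Lemma 1, (1) gives
$$\sum_s\big(|\partial_{v_s}W_j|+|\partial_{v_s'}W_j|\big)\lessapprox\min\{\bar T_j,E\}+\ell^{-4}\bar T_j\lesssim F\sqrt{Mu\bar T_j/\ell}.\tag{9}$$
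The last step uses $E\le MuF^2/\ell$ and $\bar T_j\le8M\rho^2$. Since $\partial_{\nu_s}v_s=-1/(4F)$ and $u\le\ell$, this proves the bound on the $\nu$-derivatives.

Finally, $\|\nabla_bv_s'\|\lesssim\sqrt{u/M}/(u^2F)$. By (9), the derivative through all the $v_s'$ has norm $\lessapprox\sqrt{\bar T_j/\ell}\lesssim\sqrt\ell\,\zeta$. Thus
$$\sum_s\big(D_s+\theta_sg'(b_s)\big)^2\lessapprox\ell\zeta^2.$$
When $g'(b_s)\ne1$, we have $D_s\ge1\ge\theta_s$. Replacing $g'(b_s)$ by $1$ therefore costs only a constant factor. ∎

### C.3 Bounding the maximizer's suboptimality

Call site $s$ **hidden** if $\sigma_s<\gamma R_s/32$. Hidden sites are closed, since $|x_s|\le\sigma_s$. Site $1$ is never hidden, since $\sigma_1\ge b_0$.

**Lemma 6.** *If no site is hidden, then $\Phi(x)-f(x;y)\lessapprox\ell^3\zeta^2$. Otherwise, let $s_0$ be the first hidden site and put $R=R_{s_0}$. For every power of two $u\in[1,\ell]$,*
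$$\Phi(x)-f(x;y)\lessapprox\ell^3\zeta^2+\min\Big\{\ell^2R^2(MR+1),\ \ MR,\ \ MuR^2+\frac{MR}uB_{s_0}^{(u)}\Big\}.$$

*Proof.* Apply Lemma 4 with $\nu'=\nu+\delta$, where $\delta\ge0$. Since $W_j\ge0$ and $\sum_jP_j\lesssim\|k\|^2$,
$$\Phi-f\le\sum_s\pi_s\delta_s+\frac\Gamma2\|\delta\|_*^2+C\|k\|^2+\sum_s\big[\Lambda(\varphi_s-\delta_s,\theta_s)-S_s-\theta_sb_s\big].$$
At an open site, strong concavity bounds the bracket by $\ell^2(D_s+\theta_s)^2/2$. At a closed site, (6) bounds it by a constant times
$$\ell^2\big((R_s-\delta_s)_+^2+\sigma_s^2+b_s^2+\theta_s^2\big).$$
If the site is not hidden, then $(R_s)_+\lesssim\sigma_s$. Lemma 5 therefore gives
$$\Phi-f\lessapprox\ell^3\zeta^2+\sum_s\pi_s\delta_s+\|\delta\|_*^2+\ell^2\sum_{s\text{ hidden}}(R_s-\delta_s)_+^2.\tag{10}$$

First take $\delta=0$. This settles the case with no hidden sites. It also gives the first entry of the minimum, because at most $MR+1$ sites $s\ge s_0$ have $R_s>0$.

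Next take $\delta_s\equiv R$. The last sum in (10) vanishes, and (7) gives $\sum_s\pi_s\le\Gamma M$ because $\nu_1\le\nu_{s_0}<1$. This gives the second entry.

For the third entry, put $n=M/u$ and
$$\delta_s=R\big(1-(s_0-s)_+/n\big)_+.$$
The last sum again vanishes, and $\|\delta\|_*^2\le2MuR^2$. We have
$$-\partial_{\nu_s}S_s\le b_s+D_s\le b_s+|D_s+\theta_s|.$$
The sum of $b_s$ over sites with $s_0-n<s<s_0$ is at most $nB_{s_0}^{(u)}$. By the definition of the signal,
$$\sum_{s\ge s_0}(b_s)_+\le(M+1)\sigma_{s_0}\le MR.$$
Combining these estimates with part 4 of Lemma 5,
$$\sum_s\pi_s\delta_s\le R\sum_{s>s_0-n}\pi_s\lessapprox RnB_{s_0}^{(u)}+MR^2+R\ell\sqrt M\,\zeta.$$
The last term is at most $MR^2+\ell^2\zeta^2$. Substitution in (10) finishes the proof. ∎

### C.4 The gradient near the first hidden site

**Lemma 7.** *Let $s_0,R$ be as in Lemma 6. Then $\zeta\gtrsim R$. Moreover, if $(F,u)\in\mathcal J$ satisfies $8F\le R<16F$ and $B_{s_0}^{(u)}\ge u^2F$, then*
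$$\zeta^2\gtrsim\tau\ell uF^2.$$

*Proof.* Site $s_0-1$ is not hidden, so its signal is at least $\gamma R/32$. Both $|x_{s_0-1}|$ and $(b_{s_0-1})_+$ are at most $\sigma_{s_0}<\gamma R/32$. Part 2 of Lemma 5 at that site gives $\zeta\gtrsim R$.

For the second claim, work with $j=(F,u)$. Suppose that
$$\zeta^2\le c'\tau\ell uF^2\tag{11}$$
for a sufficiently small absolute constant $c'$. We derive a contradiction.

*Step 1: the cutoffs equal one on an interval ending at $s_0$.* By Lemma 5, $T_j<E$, so $W_j=T_j$ locally. Let $s_1$ be the last index in $\{0,\dots,s_0-1\}$ with $\xi_{s_1}>\gamma$ or $\hat b_{s_1}>1/2$. It exists because $\hat b_0\ge1$. Put $I=\{s_1+1,\dots,s_0\}$.

Since $\sigma_{s_0}<\gamma F/2$ and $\ell$ is large,
$$\xi_{s_0}<\gamma/2,\qquad \hat b_{s_0}\le1/2,\qquad t_{s_0}\le1/2.$$
Every $s\in I\setminus\{s_0\}$ has $\sigma_s\ge\gamma F/4$, $\varphi_s\ge7F$ and $\eta b_s\le F/2$. Hence $\partial_{b_s}f\gtrsim F$ at each such site, and (11) implies $|I|\le\ell u$.

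If $u^2F\le1$, then $B_s\ge u^2F$ everywhere. Otherwise $g(b_i)\le4\ell^2F$ on $I$. Shifting the window from $s_0$ to $s\in I$ then gives
$$B_s\ge B_{s_0}-\frac uM|I|\cdot4\ell^2F\ge u^2F\Big(1-\frac{4\ell^3}M\Big)\ge\frac{u^2F}2.$$
Also $R_s\ge8F$ on $I$. Therefore $a_s=1$ throughout $I$.

*Step 2: every key in $I$ is small.* Suppose $s\in I$ and $t_s\le1/2$. The derivatives with respect to $k_s^j$ through the signals and through $z_{s+1}'$ are nonnegative. Since $p(\xi_s)\le1/4$,
$$\frac1\rho\,\partial_{k_s^j}f\ge-t_s-\tfrac12(t_s)_++2(t_s+z_s)_++2(t_s+z_s')_+\ge\max\{(z_s)_+,z_s'\}.\tag{12}$$
The last inequality follows by treating $t_s\ge0$ and $t_s<0$ separately.

By (11), $\zeta^2\le c'\rho^2$. Thus (12) forces $z_s'<1/4$. If $s-1\in I$, then $\alpha(\xi_{s-1})=1$, so $t_{s-1}<1/2$. Backward induction from $s_0$ shows that (12) holds on all of $I$. At $s=s_1+1$, the bound $z_s'<1/4$ gives $\hat b_{s_1}<1/2$. Hence $\xi_{s_1}>\gamma$.

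*Step 3: the descent of $x$ supplies the gradient.* Let $s_2$ be the first site of $I$ with $\xi_{s_2}\le\gamma/2$, and put $n=s_2-s_1$. For $s_1<s\le s_2$, we have $\xi_{s-1}-\xi_s\ge-\gamma$. No such difference exceeds $1$, since that would give $z_s\ge1/6$, contrary to (11) and (12).

The function $\operatorname{cl}$ is therefore the identity on these differences, and they telescope:
$$6\sum_{s_1<s\le s_2}z_s\ge\frac\gamma2+(n-1)\frac u\ell\vartheta(\gamma/2)\gtrsim1+\frac{nu}\ell.$$
By (12) and the Cauchy–Schwarz inequality,
$$\zeta^2\gtrsim\frac{\rho^2}n\Big(1+\frac{nu}\ell\Big)^2\ge\rho^2\frac u\ell=\tau\ell uF^2.$$
The implied constant does not depend on $c'$, so this contradicts (11) for small $c'$. ∎

**Proposition 1.** *For all $(x;y)$,*
$$\Phi(x)-f(x;y)\lessapprox\frac M\ell\,\|\nabla_2f(x;y)\|^2,$$
*and the supremum defining $\Phi(x)$ is attained.*

*Proof.* Recall that $\ell^3\le M/\ell$. If no site is hidden, Lemma 6 suffices. If $R<8\ell^{-3}$, the first entry of the minimum in Lemma 6 is $\mathcal O(MR^2/\ell)$, and Lemma 7 gives $R\lesssim\zeta$.

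Otherwise, choose the power of two $F$ with $8F\le R<16F$. Let $u$ be the largest power of two in $[1,\ell]$ with $B_{s_0}^{(u)}\ge u^2F$. The value $u=1$ always qualifies. We claim that
$$\Phi-f\lessapprox\ell^3\zeta^2+MuF^2.$$
If $u<\ell$, use the third entry of Lemma 6 with $2u$, for which $B_{s_0}^{(2u)}<4u^2F$. If $u=\ell$, use the first entry when $R\le1/\ell$ and the second when $R>1/\ell$. This proves the claim, and Lemma 7 gives $MuF^2\lessapprox(M/\ell)\zeta^2$.

By smoothness and the inequality just proved, gradient ascent in $y$ with a small fixed step has geometrically decreasing suboptimality. Its step lengths are then summable, so it converges to a maximizer. ∎

## Appendix D. Proofs of the main theorems

### D.1 Function values

**Lemma 8.** *We have $\operatorname{Gap}(0;0)\le\Gamma M/2$. If $x_s=0$ for all $s>M/2$, then $\Phi(x)-\Phi^*\ge\Gamma M/256$.*

*Proof.* At $y=0$, every term of $G$ is nonnegative, so $\Psi(0)\ge0$. Lemma 4 with $x=b=0$ and $\nu_s'\equiv1$ gives $\Phi(0)\le\Gamma M/2$.

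Next apply Lemma 4 with $x_s\equiv2$, $b=0$ and $\nu'=0$. Here $\varphi_s'\le-1$, so $\Lambda(\varphi_s',\theta_s)=\theta_s^2/2\le1/2$. Also $X+U\le C_AM$, where $C_A$ depends only on $A$. We choose $\Gamma$ large enough that $\Phi^*\le\Gamma M/256$.

Now suppose $x_s=0$ for $s>M/2$. Take $k=0$, set $b_s=\Gamma/4$ for $M/2<s\le3M/4$, and set the other $b_s$ to zero. Let $\nu$ be the corresponding minimizer and $v=\|\nu\|_\infty$. The selected sites are open, because $\varphi_s=R_s\le1\le b_s$. At each of them,
$$S_s\ge(1-\eta)b_sR_s-\eta b_s^2/2,\qquad R_s\ge1/4-v.$$
All other terms of $G$ are nonnegative. Using (2), for large $\ell$,
$$\Phi(x)\ge\frac{\Gamma M}4\Big(v^2-\frac v4+\frac1{16}-\frac{\eta(2+\Gamma)}{32}\Big)\ge\frac{\Gamma M}{128}.\qquad∎$$

### D.2 Proof of Theorem 1

For matrices $O_1,O_2$ with orthonormal columns, define
$$\tilde f(x;y)=f(O_1^\top x;O_2^\top y)+\tfrac12\big(\|x\|^2-\|O_1^\top x\|^2\big).$$
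This function has the convexity, smoothness and PŁ bounds of Lemma 2 and Proposition 1. It has the same optimal value and initial duality gap as $f$.

Fix a deterministic algorithm making at most $M/2$ queries, and count its output as one further query. After seeing query $t$, choose the columns for site $t$ orthogonal to all earlier columns and to queries $1,\dots,t$, separately in the two spaces. After the last query, choose all remaining columns orthogonal to every query. This is possible in sufficiently large dimensions.

Query $t$ has zero coordinates at all sites $s\ge t$. By Lemma 3, its reply depends only on the columns for sites $1,\dots,t$. All replies are therefore consistent with the completed function $\tilde f$. The output has zero coordinates beyond site $M/2$. By Lemma 8, its primal error is at least $1/128$ times the bound $\Gamma M/2$ on the initial gap.

It remains to set the scales. The function $\tilde f(x/\ell;y)$ is $\mathcal O(1)$-smooth and $\ell^{-2}$-strongly convex in $x$. Its condition numbers are thus at most $C\ell^2$ and $q^CM/\ell$. Rescaling the function values and all variables makes the smoothness bound $L$ and the gap bound $\Delta$, without changing these condition numbers.

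For a sufficiently large absolute constant $C'$, let $\ell$ be the largest power of two not exceeding $r/(\log r)^{C'}$, and set
$$M=\ell\left\lfloor\frac{\kappa_2}{(\log r)^{C'}}\right\rfloor.$$
For large $r$, the inequalities $r^2\le\kappa_1$ and $r^3\le\kappa_2$ give
$$M\ge\ell^4,\qquad C\ell^2\le\kappa_1,\qquad q^CM/\ell\le\kappa_2.$$
The function therefore lies in the prescribed class, and $M/2\gtrsim r\kappa_2/(\log r)^{2C'}$. ∎

### D.3 Proof of Theorem 2

We use two known facts.

- The minimizer $x^*(y)$ of $f(\cdot\,;y)$ is $\kappa_1$-Lipschitz. The function $\Psi$ is $2L\kappa_1$-smooth, with $\nabla\Psi(y)=\nabla_2f(x^*(y);y)$ (Lin et al., 2020a, Lemma 4.3, with the players exchanged).
- On a smooth SC-SC problem with condition numbers $\kappa,\kappa'$, the distance to the saddle point can be reduced by a factor $\delta$ using $\mathcal O(\sqrt{\kappa\kappa'}\log(2\kappa\kappa'/\delta))$ queries (Kovalev & Gasnikov, 2022).

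Assumption 3 at $x^*(y)$ gives $\|\nabla\Psi(y)\|^2\ge2\mu_2(\Phi^*-\Psi(y))$.

Given the current point $(x;y)$, consider
$$(x';y')\mapsto f(x';y')-L\|y'-y\|^2.$$
This is SC-SC with condition numbers $3\kappa_1$ and $3$. Let $(x^*(\bar y);\bar y)$ be its saddle point. Starting from $(x;y)$, run the SC-SC solver with $\delta=1/(30\kappa_1^2)$ to obtain the next point. This takes $\mathcal O(\sqrt{\kappa_1}\log(2\kappa_1))$ queries.

Write
$$e=\Phi^*-\Psi(y),\qquad \bar e=\Phi^*-\Psi(\bar y),\qquad d=\|x-x^*(y)\|,\qquad a=\|\bar y-y\|.$$
Optimality of $\bar y$ gives $\bar e+La^2\le e$ and $\|\nabla\Psi(\bar y)\|=2La$. The latter implies $La^2\ge\bar e/(2\kappa_2)$, so
$$\Big(1+\frac1{4\kappa_2}\Big)\bar e+\frac L2a^2\le e.$$
The solver's error is some $h\le\delta(d+2\kappa_1a)$. At the next point,
$$e^+\le\bar e+2Lah+L\kappa_1h^2,\qquad d^+\le2\kappa_1h.$$
Consequently,
$$e^++L(d^+)^2\le\bar e+\frac L8a^2+13L\kappa_1^2h^2\le\bar e+\frac L4a^2+\frac L2d^2\le\frac{e+Ld^2}{1+1/(4\kappa_2)}.$$

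Initially, $e+Ld^2\le(1+2\kappa_1)\operatorname{Gap}(0;0)$. At any point, $\|\nabla\Psi(y)\|^2\le4L\kappa_1e$, and hence
$$\operatorname{Gap}(x;y)\le\frac{(\|\nabla\Psi(y)\|+Ld)^2}{2\mu_2}+\frac L2d^2\lesssim\kappa_1\kappa_2(e+Ld^2).$$
Thus $\mathcal O(\kappa_2\log(\kappa_1\kappa_2/\varepsilon))$ proximal steps suffice. ∎
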